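\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bA}{\overline{\mathcal{A}}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tran}{^{\mathsf{T}}}

\title{On the Mean-Square Convergence of Exact Diffusion:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact diffusion removes the bias that heterogeneous costs cause in distributed gradient methods. Yuan, Alghunaim, Ying and Sayed proved that, with gradient noise of variance $\sigma^2$ and a small constant step-size $\mu$, it converges linearly to a neighborhood of size $O(\mu\sigma^2/K+\mu^2\sigma^2/(1-\lambda))$, where $K$ is the number of agents and $1-\lambda$ is the spectral gap. Their proof diagonalizes a non-symmetric primal-dual matrix and then bounds the effect of the gradient step as a perturbation. Short energy arguments are known, but they lose the factor $1/K$.

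This paper gives a short, self-contained proof of the full theorem. One quadratic identity handles both the adaptation step and the combination step, and an induction on two scalar sequences finishes the argument. The resulting bound has explicit constants, holds at every iteration, and allows step-sizes that do not depend on the network.
\end{abstract}

\section{Introduction}
Suppose that $K\ge 2$ agents, each able to communicate only with its neighbors in a graph, wish to compute
\begin{equation}\label{problem}
w^\star=\arg\min_{w\in\mathbb{R}^M}\ \sum_{k=1}^K J_k(w),\qquad J_k(w)=\E\,Q(w;x_k).
\end{equation}
Each $J_k$ is $\nu$-strongly convex with a $\delta$-Lipschitz gradient. Agent $k$ knows its cost only through a stream of samples $x_{k,i}$. It holds an estimate $w_{k,i}$ at iteration $i$, whose error is $\tw_{k,i}=w^\star-w_{k,i}$.

The diffusion strategy \cite{sayed} alternates a local stochastic gradient step with an average over neighbors. With a constant step-size, it has a bias governed by $b^2=\frac1K\sum_k\|\nabla J_k(w^\star)\|^2$. Exact diffusion \cite{ed1,ed2}, which also appears under the names NIDS \cite{nids} and D$^2$ \cite{d2}, cancels this bias by a correction step.

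\subsection{Main Results}
The main theorem of Yuan, Alghunaim, Ying and Sayed \cite[Theorem 1]{source} says the following. Let Assumptions \ref{as-cost}--\ref{as-noise} below hold, and let
\begin{equation}\label{old-step}
\mu\le\frac{(1-\lambda)\nu}{(32+16c_1c_2+8\sqrt{c_1c_2})(\delta^2+\beta_{\max}^2)}.
\end{equation}
Then exact diffusion converges at the rate $1-O(\mu\nu)$ to a neighborhood of $w^\star$, and
\begin{equation}\label{old-bound}
\limsup_{i\to\infty}\frac1K\sum_{k=1}^K\E\|\tw_{k,i}\|^2
=O\left(\frac{\mu\sigma^2}{K\nu}+\frac{\delta^2}{\nu^2}\cdot\frac{\mu^2\sigma^2}{1-\lambda}\right).
\end{equation}
Here $\beta_{\max}^2$ and $\sigma^2$ measure the relative and absolute gradient noise, $1-\lambda$ is the spectral gap, and $c_1,c_2$ are squared norms of certain eigenvector matrices.

Our contribution is a simpler proof. Under the same assumptions, and for every $\mu\le\nu/(2\nu\delta+\beta_{\max}^2)$, Theorem \ref{th-main} gives
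\begin{equation}\label{new-bound}
\limsup_{i\to\infty}\frac1K\sum_{k=1}^K\E\|\tw_{k,i}\|^2
\le\frac{\mu\sigma^2}{K\nu}+\frac{4\delta}{\nu}\cdot\frac{\mu^2\sigma^2}{1-\lambda}.
\end{equation}
This range of step-sizes contains \eqref{old-step}, and on \eqref{old-step} the rate is $1-\mu\nu$.

The idea is to change the pair of quantities that is tracked. The usual pair is the error of the network average and the \emph{disagreement} between agents. A gradient step can increase the disagreement, so one must show that averaging outweighs this increase. We track the error of the average and the \emph{total} error. Apart from additive noise, neither step of the algorithm increases the total error, so there is nothing to balance. The two resulting inequalities have nonnegative coefficients with row sums below one.

The proof consists of Lemmas \ref{lm-error}--\ref{lm-adapt} and Appendix \ref{app-main}, and it quotes no earlier result. As supplements, the same lemmas yield the two companion results of \cite{source}: the bound for diffusion (Lemma \ref{lm-diffusion}) and, with a continuity condition on the noise made explicit, the mean-square deviation formula (Theorem \ref{th-msd}).

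\begin{table}[t]
\centering
\caption{Steady-state bounds with a constant step-size.}
\label{table}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
\bf Reference & \bf Largest step-size & \bf Bound & \bf Allows $\beta_{\max}>0$\\ \hline
\cite[Theorem 1]{source} & $O\big(\frac{(1-\lambda)\nu}{\delta^2+\beta_{\max}^2}\big)$ & $O\big(\frac{\mu\sigma^2}{K\nu}+\frac{\delta^2}{\nu^2}\frac{\mu^2\sigma^2}{1-\lambda}\big)$ & Yes\\ \hline
Energy bound, see \cite[Lemma 1]{guo} & $\frac1\delta$ & $O\big(\frac{\mu\sigma^2}{\nu}+\frac{\mu^2\sigma^2}{1-\lambda}\big)$ & No\\ \hline
\cite[Theorem 1]{guo} (damped weights) & $O\big(\frac{1-\lambda_2(A)}{\delta}\big)$ & $O\big(\frac{\mu\sigma^2}{K\nu}+\frac{\delta}{\nu}\frac{\mu^2\sigma^2}{1-\lambda}\big)$ & No\\ \hline
Theorem \ref{th-main} & $\frac{\nu}{2\nu\delta+\beta_{\max}^2}$ & $\frac{\mu\sigma^2}{K\nu}+\frac{4\delta}{\nu}\frac{\mu^2\sigma^2}{1-\lambda}$ & Yes\\ \hline
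\end{tabular}
\end{table}

\subsection{Related work}
The proof in \cite{source} rests on a complex eigendecomposition from \cite{ed2}. The works \cite{yah,huangpu} keep this decomposition and bound its condition number, and \cite{suda} uses a similarity transformation for a wider class of methods. The recent work \cite{fan} uses a quadratic energy for the disagreement in a private, non-convex variant. These analyses treat the gradient as a perturbation of the disagreement recursion, which brings in Young's inequality and a step-size restriction involving the spectral gap. On the other hand, \cite{yah,huangpu,suda,fan} cover costs that are not individually strongly convex, which we do not.

The closest later statement is \cite[Theorem 1]{guo} on ProxSkip, a method that reduces to exact diffusion when no communication is skipped. It already has the factor $\delta/\nu$ of \eqref{new-bound}. It concerns the average iterate, assumes bounded noise variance, and uses the damped matrix $I-(I-A)/(2\chi)$ with $\chi\ge4$, whereas exact diffusion has $\chi=1$. As we recall, an earlier version of \cite{guo} also obtained the factor $1/K$ with network-independent step-sizes. We therefore claim no priority for either feature by itself. Table \ref{table} compares the bounds.

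The closest technique is the primal-dual energy method of NIDS \cite{nids} and ProxSkip \cite{proxskip}. We take from it the weighting of the dual variable by a pseudo-inverse, and Lemma \ref{lm-combine} is a form of its basic estimate. That method gives network-independent step-sizes and a rate of the form found below, but it misses the factor $1/K$, as \cite{guo} points out. Our bound \eqref{adapt-mean} is a version of the standard descent inequality for the average iterate; see, e.g., \cite{koloskova}. Averaged Hessians are used as in \cite{sayed,source,larsson}. What we believe to be new is the coupling of the total energy with the error of the average in Appendix \ref{app-main}, which restores the factor $1/K$, and the derivation of all the one-step estimates from a single identity.

\medskip\noindent\textbf{Notation.}
We write $\col\{x_k\}$ for the vector that stacks $x_1,\dots,x_K$, and $\mathbf 1$ for the all-ones vector in $\mathbb{R}^K$. For a symmetric matrix $T$, we let $\|x\|_T^2=x\tran Tx$ and denote the pseudo-inverse by $T^\dagger$. Matrix inequalities are in the positive semi-definite order. The orthogonal projection that replaces each block of a vector by the average block is $P=\frac1K\mathbf 1\mathbf 1\tran\otimes I_M$, and $P_\perp=I-P$.

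\section{Exact Diffusion Strategy}
Let $A=[a_{\ell k}]$ be a matrix of nonnegative weights supported on the graph, and let $\bar A=[\bar a_{\ell k}]=(I+A)/2$. Starting from $w_{k,-1}=\psi_{k,-1}=0$, agent $k$ computes, for $i\ge0$,
\begin{align}
\psi_{k,i}&=w_{k,i-1}-\mu\nabla Q(w_{k,i-1};x_{k,i}), &&\textbf{(Adapt)}\label{adapt}\\
\phi_{k,i}&=\psi_{k,i}+w_{k,i-1}-\psi_{k,i-1}, &&\textbf{(Correct)}\label{correct}\\
w_{k,i}&=\textstyle\sum_{\ell}\bar a_{\ell k}\,\phi_{\ell,i}. &&\textbf{(Combine)}\label{combine}
\end{align}
Diffusion has the same starting point and the same step \eqref{adapt}, followed by $w_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i}$.

\section{Error Dynamics of Exact Diffusion}
The conditions on the costs and the network are those of \cite{source}.

\begin{assumption}[\sc Costs]\label{as-cost}
Every $J_k$ is twice differentiable, and $0<\nu I\le\nabla^2J_k(w)\le\delta I$ for all $w$.
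\end{assumption}

\begin{assumption}[\sc Network]\label{as-net}
The matrix $A$ is symmetric and doubly stochastic, and the network is strongly connected, so that $\lambda=\max\{|\lambda_2(A)|,|\lambda_K(A)|\}<1$.
\end{assumption}

Put
\[
\bA=\bar A\otimes I_M,\qquad \theta=\frac{1+\lambda}{2},\qquad G=\bA\,(I-\bA)^\dagger .
\]
The matrix $\bA$ is the identity on the range of $P$, and its eigenvalues on the range of $P_\perp$ lie in $(0,\theta]$. Hence $0\le G\le\frac{\theta}{1-\theta}P_\perp$.

\subsection{Error Dynamics}
Let $h=\col\{\nabla J_k(w^\star)\}$, so that $Ph=0$ and $\|h\|^2=Kb^2$. We measure $w_{k,i}$ and $\psi_{k,i}$ from their noiseless fixed points:
\[
e_i=\col\{\tw_{k,i}\},\qquad u_i=\col\{w^\star-\psi_{k,i}\}-\mu h,\qquad d_i=e_i-u_i .
\]
In particular, $d_{-1}=\mu h$. The gradient noise is $s_i=\col\{s_{k,i}\}$, where
\[
s_{k,i}=\nabla Q(w_{k,i-1};x_{k,i})-\nabla J_k(w_{k,i-1}).
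\]
Finally, let $\cH_i$ be block diagonal with blocks $H_{k,i}=\int_0^1\nabla^2J_k(w^\star-r\tw_{k,i})\,dr$. Then $\nu I\le\cH_i\le\delta I$ and $\col\{\nabla J_k(w_{k,i})\}=h-\cH_ie_i$.

\begin{lemma}[\sc Error Dynamics]\label{lm-error}
Under Assumptions \ref{as-cost} and \ref{as-net}, for all $i\ge0$,
\begin{equation}\label{dynamics}
u_i=(I-\mu\cH_{i-1})e_{i-1}+\mu s_i,\qquad e_i=\bA(u_i+d_{i-1}),\qquad Pe_i=Pu_i .
\end{equation}
\end{lemma}
\begin{proof}
The first relation is \eqref{adapt}. Step \eqref{correct} reads $\col\{w^\star-\phi_{k,i}\}=u_i+d_{i-1}$, so \eqref{combine} gives the second. Multiplying the second by $P$ gives $Pd_i=Pd_{i-1}=\dots=\mu Ph=0$, which is the third.
\end{proof}

\subsection{A Quadratic Identity}
For every symmetric matrix $T$ and all vectors $x,y$,
\begin{equation}\label{identity}
\|x-Ty\|^2+\|y\|^2_{T(I-T)}=\|x\|^2_{I-T}+\|x-y\|^2_T ,
\end{equation}
because both sides equal $\|x\|^2-2x\tran Ty+y\tran Ty$. We use it with $T=\bA$ here and with $T=\mu\cH_{i-1}$ in the next section.

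\begin{lemma}[\sc Combination Step]\label{lm-combine}
Under Assumptions \ref{as-cost} and \ref{as-net}, for all $i\ge0$,
\begin{equation}\label{contract}
\|P_\perp e_i\|^2+\|d_i\|_G^2\le\theta\big(\|P_\perp u_i\|^2+\|d_{i-1}\|_G^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $R=((I-\bA)^\dagger)^{1/2}$ commutes with $\bA$ and satisfies $R^2(I-\bA)=P_\perp$ and $R^2\bA=G$. Take $T=\bA$, $x=Re_i$ and $y=Ru_i$. Then $x-y=Rd_i$, and $x-Ty=R\bA d_{i-1}$ by \eqref{dynamics}. So \eqref{identity} becomes
\[
\|d_{i-1}\|^2_{\bA G}+\|P_\perp u_i\|^2_{\bA}=\|P_\perp e_i\|^2+\|d_i\|_G^2 .
\]
It remains to use $\bA\le\theta I$ on the range of $P_\perp$.
\end{proof}

\section{Mean-square Convergence}
Let $\cF_i$ be generated by the iterates $w_{k,j}$ of all agents with $j\le i$. The noise model is also that of \cite{source}.

\begin{assumption}[\sc Gradient Noise]\label{as-noise}
Given $\cF_{i-1}$, the vectors $s_{1,i},\dots,s_{K,i}$ are independent, have zero mean, and satisfy
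$\E[\|s_{k,i}\|^2\mid\cF_{i-1}]\le\beta_k^2\|\tw_{k,i-1}\|^2+\sigma_k^2$.
\end{assumption}

Write $\beta_{\max}^2=\max_k\beta_k^2$ and $\sigma^2=\frac1K\sum_k\sigma_k^2$. The cross terms in $K\|Ps_i\|^2=\|\sum_ks_{k,i}\|^2$ have zero conditional mean, so
\begin{equation}\label{noise}
K\,\E[\|Ps_i\|^2\mid\cF_{i-1}]=\E[\|s_i\|^2\mid\cF_{i-1}]\le\beta_{\max}^2\|e_{i-1}\|^2+K\sigma^2 .
\end{equation}
Our only condition on the step-size is
\begin{equation}\label{step}
0<\mu\le\frac{\nu}{2\nu\delta+\beta_{\max}^2}.
\end{equation}

\begin{lemma}[\sc Adaptation Step]\label{lm-adapt}
Under Assumptions \ref{as-cost} and \ref{as-noise} and condition \eqref{step}, for all $i\ge0$,
\begin{align}
\E\|u_i\|^2&\le(1-\mu\nu)\,\E\|e_{i-1}\|^2+K\mu^2\sigma^2,\label{adapt-total}\\
\E\|Pu_i\|^2&\le(1-\mu\nu)\,\E\|Pe_{i-1}\|^2+\mu\delta\,\E\|P_\perp e_{i-1}\|^2+\mu^2\sigma^2.\label{adapt-mean}
\end{align}
\end{lemma}
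\begin{proof}
Take $T=\mu\cH_{i-1}$ and $y=e_{i-1}$. By \eqref{step}, $T(I-T)\ge\mu\nu(1-\mu\delta)I\ge\mu^2\beta_{\max}^2I$. So \eqref{identity} gives, for every $x$,
\begin{equation}\label{any-x}
\|x-Ty\|^2+\mu^2\beta_{\max}^2\|y\|^2\le(1-\mu\nu)\|x\|^2+\mu\delta\|x-y\|^2 .
\end{equation}
We have $u_i=y-Ty+\mu s_i$ and $Pu_i=P(Py-Ty)+\mu Ps_i$. Since the noise has zero conditional mean, \eqref{noise} yields
\begin{align*}
\E[\|u_i\|^2\mid\cF_{i-1}]&\le\|y-Ty\|^2+\mu^2\beta_{\max}^2\|y\|^2+K\mu^2\sigma^2,\\
\E[\|Pu_i\|^2\mid\cF_{i-1}]&\le\|Py-Ty\|^2+\mu^2\beta_{\max}^2\|y\|^2+\mu^2\sigma^2 .
\end{align*}
Apply \eqref{any-x} with $x=y$ and with $x=Py$, and take expectations.
\end{proof}

\begin{theorem}[\sc Mean-Square Convergence]\label{th-main}
Let Assumptions \ref{as-cost}--\ref{as-noise} and condition \eqref{step} hold, and put $\rho=\max\{1-\mu\nu,\,(1+\lambda)/2\}$. Then exact diffusion satisfies, for all $i\ge0$,
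\begin{equation}\label{main}
\frac1K\sum_{k=1}^K\E\|\tw_{k,i}\|^2\le\rho^{i+1}\Big(\|w^\star\|^2+\frac{2\mu^2b^2}{1-\lambda}\Big)+\frac{\mu\sigma^2}{K\nu}+\Big(1+\frac\delta\nu\Big)\frac{1+\lambda}{1-\lambda}\,\mu^2\sigma^2 .
\end{equation}
\end{theorem}
\begin{proof}
The argument is completed in Appendix \ref{app-main}.
\end{proof}

\begin{remark}[\sc The original statement]
Since $\nu\le\delta$, condition \eqref{old-step} implies \eqref{step}, whatever the values of $c_1$ and $c_2$. It also implies $\mu\nu\le(1-\lambda)/32$, so that $\rho=1-\mu\nu$. Moreover, $(1+\delta/\nu)(1+\lambda)\le4\delta/\nu\le4\delta^2/\nu^2$. Thus \eqref{main} gives \eqref{new-bound} and \eqref{old-bound}, and Theorem \ref{th-main} contains all of \cite[Theorem 1]{source}.
\end{remark}

Lemma \ref{lm-adapt} concerns only step \eqref{adapt}, so it applies to diffusion too.

\begin{lemma}[\sc Mean-Square Convergence of Diffusion]\label{lm-diffusion}
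Under the hypotheses of Theorem \ref{th-main}, and with the same $\rho$, diffusion satisfies, for all $i\ge0$,
\begin{equation}\label{diffusion}
\frac1K\sum_{k=1}^K\E\|\tw_{k,i}\|^2\le\rho^{i+1}\|w^\star\|^2+\frac{\mu\sigma^2}{K\nu}+2\Big(1+\frac\delta\nu\Big)\Big(\frac{\mu^2\lambda^2\sigma^2}{1-\lambda}+\frac{\mu^2\lambda^2b^2}{(1-\lambda)^2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The changes needed are given in Appendix \ref{app-diffusion}.
\end{proof}

\begin{remark}[\sc Effect of the correction]
Bound \eqref{diffusion} implies \cite[Lemma 5]{source}, so the comparison made there is recovered. The constant $b^2$ enters only the transient in \eqref{main}, but it remains in the steady-state part of \eqref{diffusion}, divided by $(1-\lambda)^2$.
\end{remark}

\section{Mean-square Deviation Expression}
This section is not needed for Theorem \ref{th-main}. It identifies the exact first-order term of the error, as in \cite[Theorem 2]{source}. Let $H_k=\nabla^2J_k(w^\star)$, and let $C_{k,i}(w)$ be the covariance, given $\cF_{i-1}$, of the gradient noise of agent $k$ at the point $w$.

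\begin{assumption}[\sc Regularity]\label{as-msd}
There are constants $\kappa>0$ and $\gamma\in(0,2]$ such that, for all $k$ and $i$:
\begin{enumerate}
\item[(a)] $\|\nabla^2J_k(w)-H_k\|\le\kappa\|w-w^\star\|$ for $w$ near $w^\star$;
\item[(b)] $\E[\|s_{k,i}\|^4\mid\cF_{i-1}]\le\kappa(\|\tw_{k,i-1}\|^4+1)$;
\item[(c)] $S_k=\lim_{i\to\infty}\E\,C_{k,i}(w^\star)$ exists, and $\|C_{k,i}(w)-C_{k,i}(w^\star)\|\le\kappa(\|w-w^\star\|^\gamma+\|w-w^\star\|^2)$.
\end{enumerate}
\end{assumption}

Parts (a) and (b) and the existence of $S_k$ are assumed in \cite{source}. The continuity condition in (c) is not listed there. It justifies replacing the noise covariance by $S_k$, a step that \cite{source} takes from \cite[Ch.~11]{sayed}.

\begin{theorem}[\sc MSD Expression]\label{th-msd}
Under Assumptions \ref{as-cost}--\ref{as-msd}, exact diffusion satisfies, as $\mu\to0$,
\begin{equation}\label{msd}
\limsup_{i\to\infty}\frac1K\sum_{k=1}^K\E\|\tw_{k,i}\|^2=\frac{\mu}{2K}\Tr\Big\{\Big(\sum_{k=1}^KH_k\Big)^{-1}\sum_{k=1}^KS_k\Big\}+o(\mu).
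\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app-msd}.
\end{proof}

\appendices
\section{Proof of Theorem \ref{th-main}}\label{app-main}
For $i\ge-1$, define the error of the average, the disagreement, and the total error by
\[
m_i=\frac1K\E\|Pe_i\|^2,\qquad n_i=\frac1K\E\big[\|P_\perp e_i\|^2+\|d_i\|_G^2\big],\qquad t_i=m_i+\frac{n_i}{\theta}.
\]
By \eqref{contract} and $Pe_i=Pu_i$, we have $Km_i=\E\|Pu_i\|^2$ and $Kt_i\le\E[\|u_i\|^2+\|d_{i-1}\|_G^2]$ for $i\ge0$. Apply Lemma \ref{lm-adapt} and substitute $n_{i-1}=\theta(t_{i-1}-m_{i-1})$. With $v=\mu^2\sigma^2$, this gives
\begin{align}
m_i&\le(1-\mu\nu)\,m_{i-1}+\mu\delta\theta\,(t_{i-1}-m_{i-1})+\mu^2\sigma^2/K,\label{rec-m}\\
t_i&\le\rho\,m_{i-1}+\theta\,(t_{i-1}-m_{i-1})+v.\label{rec-t}
\end{align}
Both right-hand sides are nondecreasing in $m_{i-1}$ and $t_{i-1}$, because $\mu\nu+\mu\delta\theta\le2\mu\delta\le1$ and $\theta\le\rho$. Set
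\[
\varepsilon_i=\rho^{i+1}t_{-1},\qquad N=\frac{v}{1-\theta},\qquad B=\frac{\mu\sigma^2}{K\nu}+\frac\delta\nu\,\theta N .
\]
We claim that
\begin{equation}\label{claim}
m_i\le\varepsilon_i+B,\qquad t_i\le\varepsilon_i+B+N .
\end{equation}
This holds at $i=-1$, since $m_{-1}\le t_{-1}$. If it holds at $i-1$, monotonicity lets us insert these bounds into \eqref{rec-m} and \eqref{rec-t}:
\begin{align*}
m_i&\le(1-\mu\nu)(\varepsilon_{i-1}+B)+\mu\delta\theta N+\mu^2\sigma^2/K=(1-\mu\nu)\varepsilon_{i-1}+B\le\varepsilon_i+B,\\
t_i&\le\rho(\varepsilon_{i-1}+B)+\theta N+v\le\varepsilon_i+B+N .
\end{align*}
This proves \eqref{claim}. Consequently,
\begin{equation}\label{final}
\frac1K\E\|e_i\|^2\le m_i+n_i=(1-\theta)m_i+\theta t_i\le\rho^{i+1}t_{-1}+\frac{\mu\sigma^2}{K\nu}+\Big(1+\frac\delta\nu\Big)\frac{\theta v}{1-\theta}.
\end{equation}
Finally, $e_{-1}=\mathbf 1\otimes w^\star$ and $d_{-1}=\mu h$ give $t_{-1}\le\|w^\star\|^2+\mu^2b^2/(1-\theta)$. Substituting $\theta=(1+\lambda)/2$ yields \eqref{main}.\hfill$\blacksquare$

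\section{Proof of Lemma \ref{lm-diffusion}}\label{app-diffusion}
For diffusion, $e_i=(A\otimes I_M)(u_i+\mu h)$. Hence $Pe_i=Pu_i$, and Jensen's inequality with weights $(1\pm\lambda)/2$ gives
\[
\|P_\perp e_i\|^2\le\lambda^2\|P_\perp u_i+\mu h\|^2\le\frac{2\lambda^2}{1+\lambda}\|P_\perp u_i\|^2+\frac{2\lambda^2}{1-\lambda}K\mu^2b^2 .
\]
Suppose that $\lambda>0$. Use this inequality in place of \eqref{contract} in Appendix \ref{app-main}, and redefine
\[
n_i=\frac1K\E\|P_\perp e_i\|^2,\qquad\theta=\frac{2\lambda^2}{1+\lambda},\qquad v=\mu^2\sigma^2+\frac{1+\lambda}{1-\lambda}\mu^2b^2 .
\]
Then \eqref{rec-m} and \eqref{rec-t} hold again, $\theta\le\lambda\le\rho$, and $t_{-1}=\|w^\star\|^2$. So \eqref{final} holds, and it implies \eqref{diffusion} because $1-\theta\ge1-\lambda$. If $\lambda=0$, run the argument with any $\lambda'\in(0,1)$ in place of $\lambda$ and let $\lambda'\to0$.\hfill$\blacksquare$

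\section{Proof of Theorem \ref{th-msd}}\label{app-msd}
We use the notation of Appendix \ref{app-main} and take $\mu$ so small that $\rho=1-\mu\nu$. Write $\|x\|_{L^2}=(\E\|x\|^2)^{1/2}$, and write $\xi_i\lesssim\mu^p$ if $\limsup_{i}|\xi_i|=O(\mu^p)$. Constants may depend on the problem and the network, but not on $\mu$.

\emph{Disagreement.} Theorem \ref{th-main}, \eqref{dynamics} and \eqref{noise} give $\|u_i-e_{i-1}\|_{L^2}\lesssim\mu$. By \eqref{contract} and the triangle inequality, $\sqrt{n_i}\le\sqrt\theta\,(\sqrt{n_{i-1}}+\|u_i-e_{i-1}\|_{L^2})$. Hence $n_i\lesssim\mu^2$.

\emph{Fourth moment.} Let $Z_i=\|Pe_i\|^2+(\|P_\perp e_i\|^2+\|d_i\|_G^2)/\theta$. Then $Z_i\ge\|e_i\|^2$, and $\E Z_i=Kt_i\lesssim\mu$ by \eqref{claim}. It is $\cF_i$-measurable, since \eqref{dynamics} gives $d_i=d_{i-1}+(I-\bA^{-1})e_i$. Put $g=(I-\mu\cH_{i-1})e_{i-1}$, so that $\|g\|^2+\|d_{i-1}\|_G^2\le\rho Z_{i-1}$. By \eqref{contract},
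\[
0\le Z_i\le\|g+\mu s_i\|^2+\|d_{i-1}\|_G^2\le\rho Z_{i-1}+2\mu g\tran s_i+\mu^2\|s_i\|^2 .
\]
Square and take expectations. The term $Z_{i-1}g\tran s_i$ has zero mean, so for small $\mu$,
\begin{align*}
\E Z_i^2&\le\rho^2\,\E Z_{i-1}^2+10\mu^2\,\E\big[Z_{i-1}\|s_i\|^2\big]+2\mu^4\,\E\|s_i\|^4\\
&\le(1-\mu\nu)\,\E Z_{i-1}^2+O(\mu^2)\,\E Z_{i-1}+O(\mu^4),
\end{align*}
where we used \eqref{noise} and Assumption \ref{as-msd}(b). Hence $\E\|e_i\|^4\le\E Z_i^2\lesssim\mu^2$.

\emph{The average.} Let $\bar e_i$, $\bar s_i$ and $\bar H$ be the averages over $k$ of $\tw_{k,i}$, $s_{k,i}$ and $H_k$. By \eqref{dynamics},
\[
\bar e_i=(I-\mu\bar H)\bar e_{i-1}+\mu\bar s_i+\mu r_{i-1},\qquad r_i=\frac1K\sum_{k=1}^K\big(H_k\bar e_i-H_{k,i}\tw_{k,i}\big).
\]
The Hessians are bounded, so Assumption \ref{as-msd}(a) holds for all $w$ after enlarging $\kappa$. Thus $\|r_i\|\le\delta\|P_\perp e_i\|+\kappa\|e_i\|^2$, and the two previous steps give $\|r_i\|_{L^2}\lesssim\mu$. Since $\|I-\mu\bar H\|\le1-\mu\nu$, unrolling the recursion shows that
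\[
\|\bar e_i-z_i\|_{L^2}\lesssim\mu,\qquad\text{where } z_i=\mu\sum_{j=0}^i(I-\mu\bar H)^j\bar s_{i-j}.
\]
Together with $n_i\lesssim\mu^2$ and $\|\bar e_i\|_{L^2}\lesssim\mu^{1/2}$, this gives $\frac1K\E\|e_i\|^2-\E\|z_i\|^2\lesssim\mu^{3/2}$.

The noise terms are uncorrelated across agents and iterations. With $\bar S=K^{-2}\sum_kS_k$, Assumption \ref{as-msd}(c) and Theorem \ref{th-main} give $\|\E\,\bar s_i\bar s_i\tran-\bar S\|\lesssim\mu^{\gamma/2}$. Therefore
\[
\limsup_{i\to\infty}\E\|z_i\|^2=\mu^2\sum_{j=0}^\infty\Tr\{(I-\mu\bar H)^{2j}\bar S\}+O(\mu^{1+\gamma/2})=\frac\mu2\Tr\{\bar H^{-1}\bar S\}+o(\mu),
\]
which proves \eqref{msd}.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{sayed} A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Foundations and Trends in Machine Learning}, vol.~7, no.~4--5, pp.~311--801, 2014.

\bibitem{ed1} K.~Yuan, B.~Ying, X.~Zhao, and A.~H. Sayed, ``Exact diffusion for distributed optimization and learning -- Part I: Algorithm development,'' \emph{IEEE Trans. Signal Processing}, vol.~67, no.~3, pp.~708--723, 2019.

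\bibitem{ed2} K.~Yuan, B.~Ying, X.~Zhao, and A.~H. Sayed, ``Exact diffusion for distributed optimization and learning -- Part II: Convergence analysis,'' \emph{IEEE Trans. Signal Processing}, vol.~67, no.~3, pp.~724--739, 2019.

\bibitem{nids} Z.~Li, W.~Shi, and M.~Yan, ``A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates,'' arXiv:1704.07807, 2017.

\bibitem{d2} H.~Tang, X.~Lian, M.~Yan, C.~Zhang, and J.~Liu, ``D$^2$: Decentralized training over decentralized data,'' in \emph{Proc. ICML}, 2018, pp.~4848--4856.

\bibitem{source} K.~Yuan, S.~A. Alghunaim, B.~Ying, and A.~H. Sayed, ``On the influence of bias-correction on distributed stochastic optimization,'' arXiv:1903.10956, 2019.

\bibitem{guo} L.~Guo, S.~A. Alghunaim, K.~Yuan, L.~Condat, and J.~Cao, ``Achieving linear speedup with ProxSkip in distributed stochastic optimization,'' arXiv:2310.07983, version current in January 2027.

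\bibitem{yah} K.~Yuan, S.~A. Alghunaim, and X.~Huang, ``Removing data heterogeneity influence enhances network topology dependence of decentralized SGD,'' arXiv:2105.08023, 2021.

\bibitem{huangpu} K.~Huang and S.~Pu, ``Improving the transient times for distributed stochastic gradient methods,'' arXiv:2105.04851, 2021.

\bibitem{suda} S.~A. Alghunaim and K.~Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' arXiv:2110.09993, 2021.

\bibitem{fan} Y.~Fan, W.~Luo, and J.~Zhang, ``Private decentralized optimization with noise reduction and bias correction,'' arXiv:2609.27658, 2026.

\bibitem{proxskip} K.~Mishchenko, G.~Malinovsky, S.~Stich, and P.~Richt\'arik, ``ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!'' in \emph{Proc. ICML}, 2022.

\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.

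\bibitem{larsson} E.~G. Larsson and N.~Michelusi, ``Unified analysis of decentralized gradient descent: A contraction mapping framework,'' arXiv:2503.14353, 2025.
\end{thebibliography}
\end{document}
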